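# A short convergence proof for the Shi–Chen–Zhu conjugate gradient method on uniformly convex functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Shi, Chen and Zhu combined a modified secant equation with an Armijo-type search that uses an estimated Lipschitz constant. We give a short, self-contained proof of their theorem that the gradients tend to zero along every infinite run. The objective is bounded below, has a Lipschitz gradient, and has the uniform convexity used to define the method. The proof needs no sufficient descent condition, and it remains valid when the Lipschitz constant is underestimated. It covers all three estimation rules, provided the cap in the second rule is large enough. Two examples show that neither the convexity nor the condition on the cap can be dropped.

**KEYWORDS:** conjugate gradient method; modified secant equation; Armijo-type search; uniform convexity; global convergence

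## I. INTRODUCTION

A conjugate gradient method minimizes a function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.1}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Zhang, Deng and Chen [2] corrected the secant equation by means of the quantity

$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{1.2}$$

Yabe and Takano [3] brought this correction into the method of Dai and Liao [4]. Shi, Chen and Zhu [1] proposed a further variant, with a line search adapted from Shi and Shen [5]. Their main result, Theorem 3.1, states that $\|g_k\|\to0$ whenever the method generates an infinite sequence. (In [1], formula (1.2) is misprinted with a difference of gradients. The Taylor expansions and Proposition 2.1 there require the sum.)

The only earlier proof known to us is the one in [1]. It uses two propositions and four lemmas to obtain sufficient descent, an upper bound on $\|d_k\|$ and a lower bound on every step size. Its Lemmas 3.2 and 3.3 need a step bound involving the true Lipschitz constant $L$. The line search guarantees that bound only when its estimate $L_k$ is at least $L$.

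In this paper we replace that chain by a single estimate for the directions,

$$\|g_{k+1}+d_{k+1}\|\le C\min\{1,\alpha_k\}\,\|d_{k+1}\|\qquad(k\text{ large}).$$

It implies that two consecutive step sizes cannot both be small. Uniform convexity forces $s_k\to0$, and the theorem follows under the assumptions of Section II. We use neither sufficient descent, nor an upper bound on $\|d_k\|$, nor the inequality $L_k\ge L$.

The idea that a short step acts as a restart goes back to Powell [6] and underlies Property (∗) of Gilbert and Nocedal [7]. Dai et al. [8] showed that conjugate gradient analyses can dispense with sufficient descent. The closest argument in spirit is Zhou's short proof [9] for the Polak–Ribière–Polyak method with a different line search. Our bound on $\theta_k$ is a form of the known fact that the parameter in Yuan's modified BFGS method [10] lies in $[0,2]$ for convex functions. The use of the last rejected trial step is standard for Armijo searches [11]. No result from these papers is assumed below.

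## II. THE CONJUGATE GRADIENT METHOD

The first two assumptions are those named in the theorem of [1].

**H 2.1** *The function $f$ is continuously differentiable and bounded below on $\mathbb R^n$.*

**H 2.2** *The gradient $g$ is $L$-Lipschitz on an open convex set containing the level set $\Omega=\{x:f(x)\le f(x_0)\}$.*

The method itself contains a constant $M>0$, specified in [1, Definition 2.1] as a modulus of uniform convexity. That definition is applied in [1, (2.5)] to every pair of consecutive iterates. We make this standing assumption explicit.

**(U)** *On a convex set $S$ containing the iterates, $(g(x)-g(y))^T(x-y)\ge M\|x-y\|^2$ for all $x,y\in S$.*

Fix $\mu\in(0,\frac12)$, $\rho,c,\varepsilon\in(0,1)$, $t\ge0$ and $\rho_k\in[0,1]$. Put

$$\bar y_k=y_k+\rho_k\frac{|\theta_k|}{s_k^Ty_k}\,y_k+(1-\rho_k)\frac{|\theta_k|}{\|s_k\|^2}\,s_k,\qquad z_k=\bar y_k-ts_k, \tag{2.1}$$

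$$D_k=|y_{k-1}^Td_{k-1}|+\varepsilon\|d_k\|,\qquad \beta_1=0,\qquad \beta_{k+1}=\frac{g_{k+1}^Tz_k}{D_k\|d_k\|}\quad(k\ge1). \tag{2.2}$$

We take $D_0=\varepsilon\|d_0\|$. This value is left unspecified in [1] and plays no role in the convergence proof.

Starting from any $L_0>0$, set $L_{k+1}=\max\{L_k,q_k\}$, where $q_k$ is given by one of the rules

$$\text{A1: }\ \frac{\|y_k\|}{\|s_k\|},\qquad \text{A2: }\ \min\Big\{\frac{\|y_k\|^2}{s_k^Ty_k},\,M_0'\Big\},\qquad \text{A3: }\ \frac{s_k^Ty_k}{\|s_k\|^2}.$$

In [1] the cap $M_0'$ is only described as large. The following precise form of that requirement suffices.

**(C)** *If rule A2 is used, then $M_0'\ge L$ or $L_0\ge L$.*

The first trial step is

$$l_k=\frac{(1-c)D_k}{\Theta_k\|d_k\|},\qquad\text{where}\quad \Theta_k=4L_k+\frac{3L_k^2}{M}+t. \tag{2.3}$$

**Algorithm:**

*Step 0.* Given $x_0$, put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise take for $\alpha_k$ the first $\alpha$ in the list $l_k,\rho l_k,\rho^2l_k,\dots$ with

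$$f(x_k+\alpha d_k)-f_k\le\mu\alpha\, g_k^Td_k. \tag{2.4}$$

*Step 2.* Compute $x_{k+1}$, $d_{k+1}$ and $L_{k+1}$, increase $k$ by one, and return to Step 1.

## III. GLOBAL CONVERGENCE OF THE ALGORITHM

In both lemmas we assume H 2.1, H 2.2, (U) and (C), and that the algorithm generates an infinite sequence. In particular (2.3) is defined, so $d_k\ne0$ and $s_k\neq0$.

**Lemma 3.1** *The iterates lie in $\Omega$, $s_k\to0$, and*

$$\|z_k\|\le(4L+t)\|s_k\|,\qquad |s_k^Tz_k|\le4s_k^Ty_k+t\|s_k\|^2. \tag{3.1}$$

Proof. Integrating (U) along the segment from $x_k$ to $x_{k+1}$ gives

$$g_k^Ts_k+\tfrac M2\|s_k\|^2\le f_{k+1}-f_k\le g_{k+1}^Ts_k. \tag{3.2}$$

The left inequality and (2.4) yield

$$\tfrac M2\|s_k\|^2\le-(1-\mu)g_k^Ts_k\le\tfrac{1-\mu}{\mu}(f_k-f_{k+1}).$$

Thus $f_k$ decreases, and $s_k\to0$ because $f$ is bounded below.

By (3.2), $f_{k+1}-f_k$ lies in the interval $[g_k^Ts_k,\,g_{k+1}^Ts_k]$, whose length is $s_k^Ty_k$. Its distance from the midpoint is $|\theta_k|/6$, so $|\theta_k|\le3s_k^Ty_k$. Now (2.1) gives $\|\bar y_k\|\le4\|y_k\|\le4L\|s_k\|$ and $0<s_k^T\bar y_k=s_k^Ty_k+|\theta_k|\le4s_k^Ty_k$. This proves (3.1). ∎

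**Lemma 3.2** *The sequence $\Theta_k$ is bounded, and there is a constant $C>0$ such that, for all large $k$,*

$$\|g_{k+1}+d_{k+1}\|\le C\min\{1,\alpha_k\}\,\|d_{k+1}\|. \tag{3.3}$$

Proof. Each $q_k$ is at most $L$ (rules A1, A3) or $M_0'$ (rule A2). Hence the nondecreasing sequence $L_k$ converges, $\Theta_k$ is bounded, and $4L_{k+1}+t\le\Theta_k$ for large $k$. By the Cauchy–Schwarz inequality and (C), every rule gives $L_{k+1}\ge s_k^Ty_k/\|s_k\|^2$. For large $k$, (3.1) and $\alpha_k\le l_k$ therefore imply

$$\frac{|s_k^Tz_k|}{\|s_k\|}\le\Theta_k\|s_k\|\le(1-c)D_k.$$

The vector $e=g_{k+1}+d_{k+1}=\beta_{k+1}d_k$ is parallel to $s_k$. Substituting $g_{k+1}=e-d_{k+1}$ in (2.2), we get

$$D_k\|e\|=|(e-d_{k+1})^Tz_k|\le(1-c)D_k\|e\|+(4L+t)\|s_k\|\|d_{k+1}\|.$$

So $c\|e\|\le(4L+t)\|d_{k+1}\|\,\|s_k\|/D_k$. Finally, $\|s_k\|/D_k\le\min\{1/\Theta_0,\ \alpha_k/\varepsilon\}$ by (2.3) and (2.2). ∎

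**Theorem 3.1** *Assume H 2.1, H 2.2, (U) and (C). If the algorithm, with any $L_0>0$ and any of the rules A1–A3, generates an infinite sequence, then $\lim_{k\to\infty}\|g_k\|=0$.*

Proof. Let $k$ be large. We claim that

$$\max\{\alpha_{k-1},\alpha_k\}\ge a:=\min\Big\{\frac1{2C},\ \frac{(1-c)\varepsilon}{\sup_j\Theta_j},\ \frac{\rho(1-\mu)}{2L}\Big\}>0. \tag{3.4}$$

Since $l_k\ge a$, we may suppose that $\alpha_{k-1}<a$ and $\alpha_k<l_k$. Then (3.3) gives $\|g_k+d_k\|\le\frac12\|d_k\|$, and hence $-g_k^Td_k\ge\frac12\|d_k\|^2$.

Put $\varphi(\alpha)=f(x_k+\alpha d_k)-f_k-\mu\alpha g_k^Td_k$. The trial $\alpha_k/\rho$ was rejected, so $\varphi(\alpha_k)\le\varphi(0)=0<\varphi(\alpha_k/\rho)$. Thus $\varphi$ attains its minimum over $[0,\alpha_k/\rho]$ at an interior point $\tau$. Since $\varphi(\tau)\le0$, the point $x_k+\tau d_k$ lies in $\Omega$. From $\varphi'(\tau)=0$ we obtain

$$\tfrac{1-\mu}2\|d_k\|^2\le-(1-\mu)g_k^Td_k=\big(g(x_k+\tau d_k)-g_k\big)^Td_k\le\frac{L\alpha_k}{\rho}\|d_k\|^2.$$

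Hence $\alpha_k\ge a$, which proves (3.4).

Choose $j\in\{k-1,k\}$ with $\alpha_j\ge a$. By (3.3), $\|g_j\|\le(1+C)\|d_j\|\le(1+C)\|s_j\|/a$. Therefore

$$\|g_k\|\le\|g_j\|+L\|s_{k-1}\|\le\Big(\frac{1+C}{a}+L\Big)\max\{\|s_{k-1}\|,\|s_k\|\}\longrightarrow0.\qquad∎$$

**Remark 3.1** As in [1], the infinite run is a hypothesis of the theorem. If $L_0\ge L$ and $f$ is uniformly convex with modulus $M$ on a convex set containing $\Omega$, then the line search cannot fail and (U) is automatic. Indeed, if $x_k\in\Omega$ and $d_k$ is a descent direction, the search terminates and $x_{k+1}\in\Omega$. Then (2.2), (2.3) and (3.1) give $\|g_{k+1}+d_{k+1}\|\le(1-c)\|g_{k+1}\|$. So either $g_{k+1}=0$ or $d_{k+1}$ is again a descent direction.

## IV. EXAMPLES

This section is not needed for the proof. It shows that the two conditions we made explicit cannot be omitted. Under H 2.1 and H 2.2, the conclusion can fail in each of the following cases:

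(a) $M$ is treated as a free parameter and (U) is dropped, with any of the three rules.

(b) $f$ is twice continuously differentiable and satisfies (U), but A2 is used without (C).

Take $n=1$, $t=0$, $c=\frac12$, $\varepsilon=\frac1{10}$ and $L_0=M=1$. In case (b) take $M_0'=1$. Put $h_0=14$ and $h_k=14(1-2^{-k-1})$ for $k\ge1$. Let $\sigma_k=1$ in case (a) and $\sigma_k=h_k$ in case (b). Starting from $x_0=0$ and $g_0=\frac12$, define sequences of numbers by

$$d_0=-g_0,\quad d_1=-g_1,\quad d_k=-2^{-k}g_k\ \ (k\ge2),\qquad s_k=-D_k/14,\quad y_k=\sigma_ks_k,$$

with $x_{k+1}=x_k+s_k$, $g_{k+1}=g_k+y_k$ and $D_k$ as in Section II.

Suppose that $g_0,\dots,g_k\in[\frac14,\frac12]$. For $j\le k$ we have $|d_j|\le\frac12$ and $-D_j\le y_j<0$, and also $\sum_{j\le k}|d_j|\le\frac54$. Hence $\sum_{j\le k}D_j\le\frac12\sum_{j\le k}D_j+\frac18$. This gives $\sum_{j\le k}D_j\le\frac14$ and $g_{k+1}\in[\frac14,\frac12]$. By induction, $g_k\ge\frac14$ for all $k$, and $x_k$ decreases strictly to a finite limit $x_\infty$.

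Let $w=14$ outside $(x_\infty,0]$, and for $0\le u<1$ let

$$w(x_k+us_k)=\begin{cases}1-\frac\pi3(h_k-1)\sin2\pi u&\text{in case (a)},\\[2pt] h_k+(14-h_k)\cos2\pi u&\text{in case (b)}.\end{cases}$$

Define $f$ by $f(0)=0$ and $f'(x)=\frac12+\int_0^xw$. Then H 2.1 and H 2.2 hold. In case (b), $w$ is continuous and $7\le w\le14$, so $f\in C^2$ and (U) holds. In both cases integration gives

$$f'(x_k)=g_k,\qquad f_k-f_{k+1}=\tfrac12(g_k+g_{k+1})|s_k|+\tfrac16(h_k-\sigma_k)s_k^2. \tag{4.1}$$

We check that the algorithm produces these sequences. The estimates remain $L_k=1$, so $\Theta_k=7$ and $l_kd_k=s_k$. This first trial is accepted, by (4.1) and $\mu<\frac12$. Moreover $\theta_k=(h_k-\sigma_k)s_k^2$, so $z_k=h_ks_k$. For $k\ge1$, formula (2.2) then gives

$$d_{k+1}=-(1-h_k/14)\,g_{k+1}=-2^{-k-1}g_{k+1},$$

as prescribed. The run is thus infinite, with $g_k\ge\frac14$ throughout.

## V. CONCLUSION

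Under H 2.1, H 2.2, (U) and (C), convergence of an infinite run follows from two facts. Convexity makes the displacements $s_k$ tend to zero, and inequality (3.3) leads to a bound on each late gradient by the two adjacent displacements. The estimates $L_k$ need not reach the Lipschitz constant. It is enough that they are positive, nondecreasing and bounded, and that they dominate the curvature observed along the preceding step.
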